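\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}

\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\define}{\mbox{\it define}}
\newcommand{\constrain}{\mbox{\it constrain}}
\newcommand{\Cond}{\mbox{\it cond}}
\newcommand{\true}{\mbox{\it true}}
\newcommand{\dia}[1]{\langle #1\rangle}

\begin{document}

\title{A Converse to the Moore Family Theorem\\ for Layered Fixed Point Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The solutions of a formula of Layered Fixed Point Logic (LFP) form a Moore
family under a lexicographic order. We prove a converse. If the solutions of
an arbitrary first-order specification with $s$ layers form such a family on
all structures, finite and infinite, then an LFP formula with $s$ layers and
auxiliary predicates computes its best solution. The formula can be found
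effectively and gives a polynomial time algorithm on finite inputs. When the
Moore family property is required only on finite structures, no effective
syntax is complete: no recursively enumerable set of first-order, or even
monadic second-order, sentences over the same predicates both guarantees best
solutions and expresses those of all such specifications. For local
specifications, which have unary unknowns and quantify only along edges, the
Moore family property on finite structures is decidable, is equivalent to
expressibility in LFP, and yields a linear time algorithm.
\end{abstract}

\section{Introduction}

A static analysis is often specified by a logical formula that says which
analysis results are acceptable. Abstract Interpretation \cite{cousot} then
asks for a proof that the acceptable results form a Moore family, so that one
of them is the best. This proof establishes existence only. To compute the
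result one usually rewrites the specification, by hand, into a restricted
logic that has a solver, such as Datalog or ALFP \cite{alfp}.

Layered Fixed Point Logic (LFP), due to Filipiuk, Nielson and Riis Nielson
\cite{lfp}, is a logic of this kind. It arranges the unknown predicates in
layers, each of which is either minimized or maximized, and it compares
solutions lexicographically. Its two main properties are that the solutions
always form a Moore family and that the best one is computable in polynomial
time. This leaves open how much the syntax excludes. Does every first-order
specification with the Moore family property have an LFP implementation?

In this paper we answer the question, both for unrestricted and for finite
universes.
\begin{itemize}
\item If the property holds on all structures, or on all models of a
  first-order theory, the answer is yes. Auxiliary predicates are used, but no
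  additional layers (Theorem~\ref{thm:main}). Thus a Moore family proof that
  does not rely on finiteness always entails a polynomial time algorithm.
\item If the property holds on finite structures only, the answer is no.
  Moreover, without auxiliary predicates no recursively enumerable fragment
  of first-order or monadic second-order logic can take the place of LFP
  (Theorem~\ref{thm:finite}).
\item For local specifications with unary unknowns the finite case is well
  behaved. The property is decidable, characterizes LFP, and implies a linear
  time algorithm for each fixed specification (Theorem~\ref{thm:local}). This
  class covers the bit-vector, arc consistency and CTL specifications of
  \cite{lfp}.
\end{itemize}

The closest earlier result is the theorem of van Benthem \cite{vanbenthem}
that a first-order condition on a predicate is closed under intersections
exactly when it is equivalent to a positive inductive clause. This is the case
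of one layer, and we use it. It cannot simply be applied layer by layer. A
value of the first layer is acceptable when suitable later layers \emph{exist},
which is a second-order condition, and for such conditions closure under
intersections gives no algorithm. For instance, the least truth value $p$
satisfying ``$p$, or the input graph is 3-colorable'' is coNP-complete to
compute. We show that the lexicographic Moore family property confines the
second-order part to finite chains of candidates. These are definable by an
argument of Kueker \cite{kueker}, and they can be tested within one induction
by the stage comparison method of Moschovakis \cite{moschovakis}.

Preservation theorems often fail on finite structures. Ajtai and Gurevich
\cite{ajtai} proved this for monotone and positive formulae, and \cite{bcy} is
a recent study of which theorems survive. Such a failure refutes one proposed
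syntax, whereas Theorem~\ref{thm:finite} refutes every effective one.

Section~\ref{sec:logic} defines specifications and recalls LFP.
Section~\ref{sec:optimal} gives the converse of the Moore family theorem.
Section~\ref{sec:finite} treats finite universes, and Section~\ref{sec:local}
treats local specifications. Section~\ref{sec:conclusions} concludes. The
proofs are in the appendices.

\section{Syntax and Semantics}
\label{sec:logic}

We fix a finite relational \emph{input signature}, consisting of what
\cite{lfp} calls the predicates of rank $0$. A \emph{structure} $\A$
interprets it over a non-empty universe $\U$, which may be infinite. Equality
is available as an input predicate, and functions are represented by their
graphs.

\begin{definition}
A \emph{specification of order $s$} is a first-order sentence $\varphi$ over
the input signature and finitely many \emph{unknown} predicates. The unknowns
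are partitioned into layers $1,\ldots,s$, and each layer is declared
\emph{defined} or \emph{constrained}. A \emph{solution} on $\A$ is an
interpretation of the unknowns that makes $\varphi$ true.
\end{definition}

There is no restriction on where or with which polarity an unknown occurs.

A \emph{fact} is an expression $R(\vec a)$ with $\vec a$ a tuple over $\U$. We
view an interpretation as a tuple $\vec X=(X_1,\ldots,X_s)$, where $X_i$ is a
set of facts of layer $i$. The letters $x,y,u,v$ range over facts of a given
layer. A formula about a fact abbreviates one formula for each predicate of
that layer, and a quantifier over facts abbreviates a finite conjunction or
disjunction of ordinary quantifier blocks.

Defined layers are ordered by $\subseteq$ and constrained layers by
$\supseteq$. We write $\vec X\sqsubseteq\vec Y$ if $\vec X=\vec Y$, or if
$X_i$ is below $Y_i$ in the first layer $i$ where they differ. This is the
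complete lattice of \cite{lfp}, with the input held fixed. When all layers are
defined, the meet $\vec Z=\bigsqcap M$ is given by
\begin{equation}\label{eq:meet}
Z_i=\bigcap\{X_i\mid \vec X\in M,\ X_1=Z_1,\ldots,X_{i-1}=Z_{i-1}\}.
\end{equation}
Constrained layers use unions instead. We write $\top$ for the greatest value
of a layer, which is the value of the empty meet.

\begin{definition}
A specification is \emph{Moore} on a class of structures if, on each of them,
its solutions are closed under arbitrary meets. It is \emph{meet-closed} if
they are closed under non-empty meets. The \emph{best solution} is the
$\sqsubseteq$-least solution, when there is one.
\end{definition}

Throughout, $T$ is a first-order theory in the input signature, possibly
empty. The phrase ``over $T$'' means on all models of $T$, finite and
infinite.

A stratified LFP formula of order $s$ is a sequence $cl_1,\ldots,cl_s$. A
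$\define$ layer is a conjunction of clauses
$\forall\vec z:\Cond\Rightarrow R(\vec z)$, and a $\constrain$ layer is a
conjunction of clauses $\forall\vec z:R(\vec z)\Rightarrow\Cond$. Here $R$
belongs to the layer, and $\Cond$ is a first-order formula in negation normal
form. It may query inputs and earlier layers with either polarity, its own
layer only positively, and later layers not at all. Every such formula is
Moore on all structures \cite{lfp}. Its best solution is obtained layer by
layer, taking least fixed points for $\define$ and greatest fixed points for
$\constrain$.

\begin{definition}
An LFP formula \emph{computes} an interpretation $\vec X$ of the unknowns of a
specification if it has the same number and kinds of layers, its $i$th layer
consists of the unknowns of layer $i$ and possibly further \emph{auxiliary}
predicates, and its best solution restricts to $\vec X$. A relation is
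\emph{inductive over $T$} if there is a single $\define$ layer whose least
solution has that relation as a component on every model of $T$.
\end{definition}

It suffices to prove our results when all layers are defined, and the proofs
assume this. Indeed, we may replace each constrained unknown by its complement.
In the resulting LFP formula we complement all predicates of the layers
concerned and take contrapositives of their clauses, which turns them into
$\constrain$ layers.

\section{Optimal Solutions}
\label{sec:optimal}

\paragraph{Moore Family.}
We start from van Benthem's theorem \cite{vanbenthem}, in a form that allows
several predicates and a background theory.

\begin{lemma}\label{lem:one}
Let $\varphi(X)$ have one defined layer and be Moore over $T$. Then there is a
formula $\gamma(X,x)$, positive in $X$, such that
\[
T\models\varphi(X)\Leftrightarrow\forall x:(\gamma(X,x)\Rightarrow x\in X).
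\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:one}.\qed
\end{proof}

With several layers, literal equivalence to an LFP formula needs a further
property. Call $\varphi$ \emph{extensible} if, for every solution $\vec X$ and
every $i$, the tuple $(X_1,\ldots,X_i,\top,\ldots,\top)$ is also a solution.

\begin{proposition}\label{prop:ext}
A specification is equivalent over $T$ to a stratified LFP formula with the
same layers and no auxiliary predicates if and only if it is Moore and
extensible over $T$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:ext}.\qed
\end{proof}

Extensibility means that a later layer never has to supply evidence for an
earlier one. Natural Moore specifications violate it.

\begin{example}\label{ex:levels}
Let $T$ say that $<$ is a linear order. Each element $k$ names a transition
relation $\mathit{Step}(k,\cdot,\cdot)$, say the $k$th abstraction of a
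program. No connection between these relations is assumed. Take two defined
layers, with unary unknowns $K$ and $\mathit{Inv}$, and require the following.
\begin{quote}
$K$ is an initial segment. If there is a least element $k$ outside $K$, then
$\mathit{Inv}$ contains $\mathit{Init}$, is closed under
$\mathit{Step}(k,\cdot,\cdot)$, and is disjoint from $\mathit{Bad}$.
\end{quote}
Consider a set of solutions. If the intersection of their first components is
one of those components, the meet intersects invariants for the same value of
$K$. Otherwise there is no least element outside the intersection, and nothing
is required of $\mathit{Inv}$. Hence the specification is Moore over $T$. On a
finite structure its best solution identifies the first abstraction that
proves safety, if there is one, together with its reachable states. It is not
extensible, since $\mathit{Inv}=\top$ may meet $\mathit{Bad}$. So it is not
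equivalent to any LFP formula with these layers.
\end{example}

\paragraph{Completeness.}
To handle such specifications we need the following lemma. It is Kueker's
theorem on predicates with finitely many interpretations \cite{kueker}, with
hidden predicates and one additional use of compactness.

\begin{lemma}\label{lem:chain}
Let $\chi(Z,\vec W)$ be a first-order sentence. Suppose that in every model of
$T$ the family $\{Z\mid\exists\vec W:\chi(Z,\vec W)\}$ is well-ordered by
inclusion. Then there are finitely many formulae $\delta_j(\vec p,y)$ in the
input signature such that, in every model of $T$, every member of the family
equals $\{y\mid\delta_j(\vec p,y)\}$ for some $j$ and some elements $\vec p$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:chain}.\qed
\end{proof}

The next lemma is the central step. However many layers are quantified away,
one positive induction is enough.

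\begin{lemma}\label{lem:main}
Let $\varphi$ be a specification all of whose layers are defined.
\begin{enumerate}[(a)]
\item If $\varphi$ is meet-closed over $T$, then the statement that $\varphi$
  has no solution is inductive over $T$.
\item If $\varphi$ has at least one layer and is Moore over $T$, then the
  first component of its best solution is inductive over $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:mainlemma}.\qed
\end{proof}

The idea for (b) is as follows. The sets $X$ satisfying
$\varphi(X,\top,\ldots,\top)$ form a first-order Moore family, so its least
member is built by an induction. This induction may overshoot the first
component $B$ of the best solution. Consider the first fact $x$ that it adds
wrongly. Among the acceptable first components, those that contain all earlier
facts and omit $x$ are well-ordered, by \eqref{eq:meet}. The set $B$ is one of
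them, so Lemma~\ref{lem:chain} makes it one of a definable list of candidates.
A fact belongs to $B$ once every relevant candidate that omits it has been
refuted, and the refutations come from (a) with one layer fewer.

\begin{theorem}\label{thm:main}
For a first-order specification $\varphi$ of order $s$ and a first-order
theory $T$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\varphi$ is Moore on all models of $T$, finite and infinite.
\item There is a stratified LFP formula of order $s$, with auxiliary
  predicates, that takes an interpretation $\vec Y$ as additional input and,
  on every model of $T$, computes the least solution $\vec X$ of $\varphi$
  with $\vec Y\sqsubseteq\vec X$.
\end{enumerate}
In particular, under (i) an LFP formula of order $s$ computes the best
solution. If $T$ is recursively enumerable, an algorithm constructs these
formulae from any $\varphi$ satisfying (i).
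\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.\qed
\end{proof}

Consequently, for each $s$, first-order Moore specifications of order $s$ and
LFP formulae of order $s$ define exactly the same relations as components of
their best solutions.

\paragraph{Complexity.}
By \cite[Proposition 2]{lfp}, the best solution of an LFP formula on a finite
input $\varrho_0$ is computable in time
$O(|\varrho_0|+\sum_i|cl_i||\U|^{k_i})$, where $k_i$ is the quantifier depth of
$cl_i$. Theorem~\ref{thm:main} and Lemma~\ref{lem:main}(a) therefore give the
following.

\begin{corollary}
Fix a first-order specification $\varphi$. If it is Moore on all models of
$T$, its best solution is computable in polynomial time on the finite models
of $T$. If it is meet-closed on all models of $T$, the existence of a solution
is decidable in polynomial time on the finite models of $T$.
\end{corollary}

The exponent depends on $\varphi$. The construction searches for first-order
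proofs, and we obtain no bound on the exponent in terms of the size of
$\varphi$.

\section{Finite Universes}
\label{sec:finite}

A solver only sees finite inputs, so one may wish to assume the Moore family
property only there. Theorem~\ref{thm:main} then fails for a known reason.
Dawar, Hella and Kolaitis \cite{dhk} showed that some first-order sentence has
exactly one solution on every finite structure, although this solution is not
definable in fixed point logic. Admitting $\top$ as a further solution gives a
specification that is Moore on finite structures and whose best solution no
LFP formula computes.

One could hope for a more liberal syntax that still guarantees best solutions
and admits all such specifications. The next theorem excludes this, even for
one layer, and even if only the best solution has to be preserved.

\begin{theorem}\label{thm:finite}
There is a finite input signature with the following property. Consider
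sentences over this signature and one binary unknown, ordered by inclusion. No
recursively enumerable set $L$ of such first-order or monadic second-order
sentences satisfies both of these conditions:
\begin{enumerate}[(a)]
\item every $\psi\in L$ has a best solution on every finite structure;
\item for every first-order $\varphi$ that is Moore on finite structures, some
  $\psi\in L$ has the same best solution as $\varphi$ on every finite
  structure.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:finite}.\qed
\end{proof}

In particular, no recursively enumerable set of first-order sentences
represents, up to equivalence on finite structures, exactly the specifications
that are Moore on finite structures. This does not follow from undecidability
of the property, because $L$ needs only one representative for each
specification. The theorem does not cover logics with auxiliary predicates of
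arity two or more.

\section{Application to Local Specifications}
\label{sec:local}

Many analyses only relate an element to elements a bounded number of edges
away. Let the input predicates be unary or binary, and let all unknowns be
unary. A \emph{direction} $e$ is a binary input predicate $E$ or its converse
$E^{-1}$.

\begin{definition}
\emph{Local formulae} are given by the grammar
\[
\theta\ ::=\ \true\mid P\mid\neg\theta\mid\theta_1\wedge\theta_2\mid
\dia{e}\theta
\]
where $P$ is a unary input predicate or an unknown. The formula
$\dia{e}\theta$ holds at $a$ if $\theta$ holds at some $b$ with $e(a,b)$. A
\emph{local specification} states that a local formula holds at every element.
\end{definition}

Again no polarity or stratification condition is imposed.

\begin{theorem}\label{thm:local}
A local specification $\varphi$ is Moore on finite structures if and only if
it is equivalent, on all structures, to a stratified LFP formula with the same
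layers and no auxiliary predicates. This property is decidable. When it holds,
the best solution is computed by an LFP formula of quantifier depth at most
two with unary auxiliary predicates, and for fixed $\varphi$ it can be found in
time linear in the number of elements and edges.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:local}.\qed
\end{proof}

The algorithm is type elimination in the style of Pratt \cite{pratt}, run on
the input structure. Its correctness is a relative of the fact that arc
consistency solves constraints closed under a semilattice operation
\cite{dalmau}. Here closure is assumed only for whole solutions, and not for
individual constraints.

\paragraph{Data flow analysis.}
Take as elements the pairs of a program point and a data flow fact, and let
each flow edge connect the pairs with the same fact. The bit-vector
specifications of \cite{lfp} are then local. For a connected flow graph with
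$m$ edges and $h$ facts, the structure has size $O(mh)$.

\paragraph{Constraint satisfaction.}
Take one element for each value of each variable, and one for each pair of
such a value and an arc leaving its variable. Let $\mathit{Arc}$ connect a
value to its pairs, and let $\mathit{Sup}$ connect a pair to the values that
support it. Arc consistency of a set $D$ of values is expressed by
$D\Rightarrow\neg\dia{\mathit{Arc}}\neg\dia{\mathit{Sup}}D$. For $c$
constraints and domains of size $d$, the structure has size $O(cd^2)$.

\paragraph{Model checking.}
For a fixed CTL formula, the clauses of \cite{lfp} form a local specification
on the transition system itself.

\medskip
In these three settings the classical bounds do not depend on the shape of the
clauses. They hold for every fixed local specification on the same inputs that
is Moore on finite structures.

\section{Conclusions}
\label{sec:conclusions}

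With auxiliary predicates, LFP computes the best solution of every first-order
specification that is Moore on all structures, and it does so with the same
layers. If the property is assumed only on finite structures, no effective
first-order syntax over the same predicates is complete, while LFP remains
complete for local specifications.

Two questions remain open. The first is whether some effective syntax with
auxiliary predicates of arbitrary arity is complete on finite structures. The
second is whether closure under \emph{binary} meets on all structures already
implies a polynomial time algorithm on the finite ones. Our proof of
Theorem~\ref{thm:main} uses infinite meets.

\appendix

\section{Proof of Lemma \ref{lem:one}}\label{app:one}

Besides compactness, we use two classical results.

\emph{Interpolation} \cite{lyndon,ck}. If $\alpha\models\beta$, there is a
formula $\gamma$ in their common vocabulary with $\alpha\models\gamma$ and
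$\gamma\models\beta$. A predicate other than equality occurs positively
(negatively) in $\gamma$ only if it does so in both $\alpha$ and $\beta$.

\emph{Resplendency} \cite{barwise}. Every structure has a resplendent
elementary extension, and reducts of resplendent structures are resplendent.
If $\A$ is resplendent, and a sentence with new predicates and parameters
$\vec p$ from $\A$ is consistent with the complete theory of $(\A,\vec p)$,
then the sentence holds in an expansion of $\A$ itself.

\begin{proof}
Let $Y$ be a new copy of the unknowns, and put
\[
\sigma(X,x,Y)\ :=\ \varphi(Y)\wedge X\subseteq Y\wedge x\notin Y .
\]
Let $\Pi$ consist of all clauses
$\forall x:(\gamma(X,x)\Rightarrow x\in X)$, with $x$ ranging over the facts of
one predicate, such that $\gamma$ is positive in $X$, does not mention $Y$,
and entails $\neg\sigma$. Taking $Y=X$ shows that $\varphi(X)$ entails every
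clause of $\Pi$.

Conversely, we claim that $T\cup\Pi\models\varphi(X)$. It suffices to check
this in a resplendent model $(\A,X)$ of $T\cup\Pi$. Let $x\notin X$, and
suppose that no $Y$ satisfies $\sigma(X,x,Y)$. By resplendency, some formula
$\alpha(X,x)$ that is true in the model entails $\neg\sigma$. The predicates
of $X$ occur only positively in $\neg\sigma$, so there is an interpolant
$\gamma(X,x)$ that is positive in $X$. It is true of $x$, and its clause
belongs to $\Pi$. This gives $x\in X$, a contradiction.

Thus every $x\notin X$ is omitted by a solution that contains $X$. Hence $X$
is an intersection of solutions, and so it is a solution. By compactness,
finitely many clauses of $\Pi$ entail $\varphi$ over $T$. For each predicate
we take the disjunction of their premises.\qed
\end{proof}

\section{Proof of Proposition \ref{prop:ext}}\label{app:ext}

\begin{proof}
Once the earlier layers are fixed, the solutions of a $\define$ layer are
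closed under all intersections and include $\top$. Together with
\eqref{eq:meet}, this shows that an LFP formula is Moore and extensible.

For the converse put
$\varphi_i:=\varphi(X_1,\ldots,X_i,\top,\ldots,\top)$. Over $T$ we have:
\begin{enumerate}[(1)]
\item $\varphi_0$ holds, since the empty meet is a solution;
\item $\varphi_i$ implies $\varphi_{i-1}$, by extensibility;
\item for fixed $X_1,\ldots,X_{i-1}$, the sets $X_i$ satisfying $\varphi_i$
  are closed under non-empty intersections, by \eqref{eq:meet}.
\end{enumerate}
By (1) and (2), $\varphi$ is equivalent to
$\bigwedge_{i=1}^s(\varphi_{i-1}\Rightarrow\varphi_i)$. Regard the $i$th
conjunct as a specification of $X_i$, with the earlier layers as inputs. It
holds for $X_i=\top$, so by (3) it is Moore over $T$. Lemma~\ref{lem:one}
turns it into a $\define$ layer.\qed
\end{proof}

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

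The proof also applies when the input signature contains constants.

\begin{proof}
First, the family is finite in every model of $T$. Otherwise it contains
descending chains of every finite length in some model. By compactness
\[
T\cup\{\chi(Z_n,\vec W_n)\wedge Z_{n+1}\subsetneq Z_n\mid n\in\mathbb{N}\}
\]
then has a model, in which the family is not well-ordered.

Suppose that no finite list of formulae has the stated property. By
compactness there is a model $(\A,Z,\vec W)$ of $T$ and $\chi$ in which $Z$ is
not definable in $\A$ with parameters. Undefinability is expressed by a set of
sentences, so we may take the model to be resplendent.

The family in $\A$ is finite. Hence some finite conjunction
$\lambda(Z,\vec p)$ of literals $y\in Z$ and $y\notin Z$, with arguments among
$\vec p$, distinguishes $Z$ from all other members. Put
$\chi':=\chi\wedge\lambda$. No expansion of $\A$ satisfies
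$\chi'(Z',\vec W')\wedge\chi'(Z'',\vec W'')\wedge Z'\neq Z''$. By
resplendency, some formula $\alpha(\vec p)$ in the input signature is true in
$\A$ and contradicts this sentence. Therefore
\[
\alpha\wedge\chi'(Z',\vec W')\wedge y\in Z'
\ \models\ \chi'(Z'',\vec W'')\Rightarrow y\in Z'' .
\]
Let $\delta(\vec p,y)$ be an interpolant, chosen separately for each predicate
of $Z$. It is in the input signature. Interpreting both copies by
$(Z,\vec W)$ shows that it defines $Z$ in $\A$, a contradiction.\qed
\end{proof}

\section{Proof of Lemma \ref{lem:main}}\label{app:mainlemma}

We repeatedly use the following property of simultaneous least fixed points.
Suppose we extend a $\define$ layer by clauses for new predicates, and these
clauses query the old and new predicates of the layer only positively. Then
the old predicates keep their values, and the new ones receive their least
solution relative to those values. Thus a positive induction over inductive
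relations is again inductive.

We also need the stage comparison theorem \cite{moschovakis}, whose short
proof we recall. Let $\gamma(X,x)$ be positive in $X$, put
$\Gamma(X)=\{x\mid\gamma(X,x)\}$, and assume that $X\subseteq\Gamma(X)$ for
all $X$. For ordinals $\alpha$ let
\[
I^{<\alpha}=\bigcup_{\beta<\alpha}I^\beta,\qquad
I^\alpha=\Gamma(I^{<\alpha}),\qquad I=\bigcup_\alpha I^\alpha .
\]
Let $|x|$ be the least $\alpha$ with $x\in I^\alpha$, or $\infty$ if
$x\notin I$. Write $x\prec y$ if $|x|<|y|$. Write $x\preceq y$ if $x\in I$ and
$|x|\leq|y|$.

\begin{lemma}\label{lem:stage}
On every structure, $\preceq$ and $\prec$ form the least solution of the
positive clauses
\[
\gamma(\{u\mid u\prec y\},x)\Rightarrow x\preceq y,\qquad
\neg\gamma(\{v\mid\neg(x\preceq v)\},y)\Rightarrow x\prec y .
\]
\end{lemma}
\begin{proof}
For the intended relations, the first premise says that $x\in I^{|y|}$ if
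$y\in I$, and that $x\in I$ otherwise. The second says that
$y\notin I^{|x|}$ if $x\in I$, and it is false otherwise. So the clauses hold.

Let $(\preceq',\prec')$ be any solution. We show by induction on $\alpha=|x|$
that $x\preceq' y$ when $|y|\geq\alpha$, and $x\prec' y$ when $|y|>\alpha$. If
$|y|\geq\alpha$, then $\{u\mid u\prec' y\}\supseteq I^{<\alpha}$ by the
induction hypothesis, so the first clause gives $x\preceq' y$. It follows that
$\{v\mid\neg(x\preceq' v)\}\subseteq I^{<\alpha}$. The second clause now gives
$x\prec' y$ for every $y\notin I^\alpha$.\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:main}]
We use induction on the order $s$, for all input signatures at once. For
$s=0$ the specification is a sentence about the input, and (a) is immediate.
Let $s\geq1$, and assume (a) for order $s-1$. We prove (b) and then (a).

\medskip\noindent\textbf{Step 1: an upper bound.}
Let $\varphi$ be Moore over $T$. In a model of $T$ put
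\[
P=\{Z\mid\exists\vec W:\varphi(Z,\vec W)\},\qquad
F=\{Z\mid\varphi(Z,\top,\ldots,\top)\} .
\]
Then $F\subseteq P$, and the first component $B$ of the best solution is the
least member of $P$. We have
\begin{equation}\label{eq:key}
M\subseteq P\ \text{ and }\ \textstyle\bigcap M\notin M
\quad\Longrightarrow\quad\bigcap M\in F .
\end{equation}
Indeed, take the meet of all solutions whose first component is in $M$. By
\eqref{eq:meet} it equals $(\bigcap M,\top,\ldots,\top)$.

It follows that $F$ is closed under all intersections. Lemma~\ref{lem:one}
provides a positive formula $\gamma$ such that
$F=\{Z\mid\Gamma(Z)\subseteq Z\}$ in every model of $T$. After adding the
disjunct $x\in X$ we may assume that $X\subseteq\Gamma(X)$. In the notation
above, $I$ is the least member of $F$. Hence $B\subseteq I$.

\medskip\noindent\textbf{Step 2: the candidates.}
For any set $X$ and any fact $x\in\Gamma(X)$, let
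\[
P_{X,x}=\{Z\in P\mid X\subseteq Z,\ x\notin Z\} .
\]
Let $M$ be a non-empty subfamily. Then $\bigcap M$ contains $X$ and omits $x$.
By monotonicity $x\in\Gamma(\bigcap M)$, so $\bigcap M\notin F$. Now
\eqref{eq:key} gives $\bigcap M\in M$. Thus every non-empty subfamily has a
least member, that is, $P_{X,x}$ is well-ordered by inclusion.

Add $X$ and constants for the arguments of $x$ to the input signature. For
each possible predicate of $x$, apply Lemma~\ref{lem:chain} to
\[
\gamma(X,x)\wedge X\subseteq Z\wedge x\notin Z\wedge\varphi(Z,\vec W).
\]
We obtain finitely many formulae $\delta_j(X,x,\vec p,y)$ such that, whenever
$x\in\Gamma(X)$, each member of $P_{X,x}$ is defined by one of them for some
$\vec p$. For $x\in I$ put
\[
C_j(x,\vec p)=\{y\mid\delta_j(I^{<|x|},x,\vec p,y)\} .
\]

\medskip\noindent\textbf{Step 3: a description of $B$.}
We claim that $y\in B$ if and only if $y\in I$ and
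\begin{equation}\label{eq:B}
\forall x:\ y\prec x\ \vee\ \Bigl(x\in I\wedge\bigwedge_j\forall\vec p:
\bigl(y\in C_j(x,\vec p)\vee C_j(x,\vec p)\notin P\bigr)\Bigr).
\end{equation}
Suppose that $y\in B$. Then $y\in I$, and every member of $P$ contains $y$. If
$y\prec x$ fails, then $|x|\leq|y|$ and so $x\in I$. Hence \eqref{eq:B} holds.

Suppose instead that $y\in I\setminus B$. Choose $x\in I\setminus B$ with
$|x|$ minimal. Then $y\prec x$ fails. Moreover $I^{<|x|}\subseteq B$ and
$x\in\Gamma(I^{<|x|})$, so $B\in P_{I^{<|x|},x}$. By Step 2,
$B=C_j(x,\vec p)$ for some $j$ and $\vec p$. This set omits $y$ and belongs to
$P$, so \eqref{eq:B} fails.

\medskip\noindent\textbf{Step 4: the description is inductive.}
The set $I$ is inductive, and so are $\prec$ and $\preceq$ by
Lemma~\ref{lem:stage}. For $x\in I$ we have
\[
u\in I^{<|x|}\iff u\prec x,\qquad u\notin I^{<|x|}\iff x\preceq u .
\]
Put $\delta_j$ and $\neg\delta_j$ into negation normal form, and replace their
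queries to $X$ using these equivalences. This gives positive definitions of
\begin{align*}
\mathit{In}_j(x,\vec p,y)&\iff x\in I\wedge y\in C_j(x,\vec p),\\
\mathit{Out}_j(x,\vec p,y)&\iff x\in I\wedge y\notin C_j(x,\vec p).
\end{align*}

Next regard $\varphi(Z,\vec W)$ as a specification of order $s-1$ with $Z$ as
an input. By \eqref{eq:meet} it is meet-closed for every value of $Z$. By the
induction hypothesis, a $\define$ layer expresses $Z\notin P$. This layer may
query $Z$ with both polarities. Make one copy of it for each $j$, and give all
predicates asserted in the copy the additional arguments $(x,\vec p)$. Replace
$u\in Z$ by $\mathit{In}_j(x,\vec p,u)$ and $u\notin Z$ by
$\mathit{Out}_j(x,\vec p,u)$. The result is a positive induction over
inductive relations, and for $x\in I$ it expresses $C_j(x,\vec p)\notin P$.

Thus \eqref{eq:B} can be written as a positive first-order formula in
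inductive relations. None of the formulae depends on the model of $T$. This
proves (b).

\medskip\noindent\textbf{Step 5: part (a).}
Let $\varphi$ be meet-closed and of order $s$. Admitting
$(\top,\ldots,\top)$ as a further solution gives a Moore specification. By
(b), the first component $B$ of its best solution is inductive. Now $\varphi$
has no solution if and only if $B$ contains every fact and
$\varphi(\top,X_2,\ldots,X_s)$ has no solution. The first condition is
positive in $B$. The second concerns a meet-closed specification of order
$s-1$, so it is inductive by the induction hypothesis.\qed
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Assume (i), and let $\vec B$ be the best solution. For $1\leq i\leq s$, regard
$X_1,\ldots,X_{i-1}$ as inputs and consider the specification
\[
\varphi(X_1,\ldots,X_s)\ \vee\ (X_i=\top\wedge\cdots\wedge X_s=\top).
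\]
By \eqref{eq:meet} it is Moore over $T$ for all values of the new inputs.
Lemma~\ref{lem:main}(b) gives a $\define$ layer $cl_i$ for the first component
of its best solution. When the new inputs are $B_1,\ldots,B_{i-1}$, that best
solution is $(B_i,\ldots,B_s)$. With disjoint auxiliary predicates,
$cl_1,\ldots,cl_s$ is stratified and computes $\vec B$.

The order $\sqsubseteq$ is first-order definable, and the interpretations
above a given $\vec Y$ are closed under meets. Hence
$\varphi(\vec X)\wedge\vec Y\sqsubseteq\vec X$ is also Moore over $T$, with
$\vec Y$ as an input. Applying the construction to it gives (ii).

Conversely, assume (ii), and let $M$ be a set of solutions. The least solution
above $\bigsqcap M$ is a lower bound of $M$, so it equals $\bigsqcap M$. This
proves (i).

The construction is explicit except for the formulae supplied by
Lemmas~\ref{lem:one} and~\ref{lem:chain}. The property required of $\gamma$ is
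that $T$ entails the displayed equivalence. The property required of the
$\delta_j$ is that
\[
T\models\chi(Z,\vec W)\Rightarrow\bigvee_j\exists\vec p:\forall y:
(y\in Z\Leftrightarrow\delta_j(\vec p,y)).
\]
If $T$ is recursively enumerable, we find such formulae by enumerating proofs.
Under (i), the lemmas guarantee that each search terminates.\qed
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}
Let $\Sigma$ be an alphabet of seven letters, disjoint from $\{0,1\}$. It is
undecidable whether two given morphisms $g,h:\Sigma^*\rightarrow\{0,1\}^*$
agree on some non-empty word \cite{pcp}. We may assume that no letter is
erased by both, so that a common value is non-empty. The solvable instances
are recursively enumerable, and therefore the unsolvable ones are not. We show
that a set $L$ with properties (a) and (b) would enumerate them.

\medskip\noindent\textbf{The specifications.}
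The input signature has a binary predicate $<$ and one unary predicate for
each of the nine letters. For non-empty words $u\in\Sigma^*$ and
$w\in\{0,1\}^*$, let $\A(u,w)$ be the linearly ordered structure of the word
$uw$. Among finite structures, those of this form are first-order definable.

When $w=g(u)$, let $G_u$ relate the $i$th position of $u$ to the first
$|g(u_1\cdots u_i)|$ positions of $w$. Define $H_u$ in the same way from $h$.
Both relations are non-empty. Let $\alpha_g(R)$ be a first-order sentence
stating the following:
\begin{itemize}
\item the input has the form $\A(u,w)$, and $R$ relates only positions of $u$
  to positions of $w$;
\item for each position $i$ of $u$, the row $R(i,\cdot)$ is an initial segment
  of $w$;
\item this row extends the preceding row, or the empty row if $i$ is first, by
  a factor that spells $g(u_i)$;
\item the last row is all of $w$.
\end{itemize}
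By induction on $i$, the sentence $\alpha_g(R)$ holds on $\A(u,w)$ exactly
when $w=g(u)$ and $R=G_u$. Put
\[
\varphi_{g,h}\ :=\ (R=\top)\vee\alpha_g(R)\vee\alpha_h(R^{-1}).
\]
If $(g,h)$ is unsolvable, every finite structure has at most one solution
besides $\top$. So $\varphi_{g,h}$ is Moore on finite structures. Its best
solution is $G_u$ on $\A(u,g(u))$, and $H_u^{-1}$ on $\A(u,h(u))$.

\medskip\noindent\textbf{Certificates.}
Say that a sentence $\psi$ \emph{certifies} $(g,h)$ if, for all $u$ for which
the structures below are defined,
\begin{enumerate}[(1)]
\item $G_u$ is a solution of $\psi$ on $\A(u,g(u))$;
\item $H_u^{-1}$ is a solution of $\psi$ on $\A(u,h(u))$;
\item $\emptyset$ is not a solution of $\psi$ on $\A(u,g(u))$.
\end{enumerate}

For monadic second-order $\psi$ these conditions are decidable. For (1) and
(3), represent the $i$th position of $u$ by $(i,0)$ and the positions of
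$g(u_i)$ by $(i,1),\ldots,(i,|g(u_i)|)$. The second coordinate is bounded. Once
the second coordinates are fixed, the universe, the letters, the order and
$G_u$ are all given by quantifier-free formulae on the word $u$. For example,
$G_u$ relates $(i,0)$ to $(i',j)$, where $j\geq1$, exactly when $i'\leq i$.
Replace each element quantifier by a case distinction on the second
coordinate, and each set variable by one set variable for each value of that
coordinate. This translates $\psi$ into a monadic second-order sentence about
$u$. The condition that $g(u)$ is non-empty is also expressible, and validity
on finite words is decidable \cite{buchi}. Condition (2) is treated in the
same way, using $h$.

\medskip\noindent\textbf{The enumeration.}
If $(g,h)$ is unsolvable, then by (b) some $\psi\in L$ has the same best
solutions as $\varphi_{g,h}$. It certifies $(g,h)$, where (3) holds because
the best solution $G_u$ is non-empty.

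Conversely, suppose that $\psi\in L$ certifies $(g,h)$ and that
$g(u)=h(u)=w$ for a non-empty $u$. On $\A(u,w)$ both $G_u$ and $H_u^{-1}$ are
solutions of $\psi$. They are disjoint, so the best solution, which exists by
(a), is $\emptyset$. This contradicts (3).

Hence an instance is unsolvable exactly when some $\psi\in L$ certifies it.
This condition is recursively enumerable, a contradiction.\qed
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

We first treat one layer, assuming closure under binary intersections only.

\begin{lemma}\label{lem:local}
Let a local specification have one defined layer, and suppose that on every
structure its solutions are closed under binary intersections. Then on every
structure where it has a solution, it has a least one. That solution is
computed by a fixed $\define$ layer of quantifier depth at most two with unary
auxiliary predicates, and on finite structures it can be found in linear time.
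\end{lemma}

\begin{proof}
Let $\theta$ be the local formula, and let $d$ be its nesting depth of
operators $\dia{e}$. Let $\Phi$ consist of the subformulae of $\theta$ and all
unary predicates. A \emph{type} is a subset of $\Phi$ that contains $\theta$
and respects $\true$, negation and conjunction. Let $N$ be the number of
types. Write $t\rightarrow_e t'$ if
\begin{itemize}
\item $\psi\in t'$ implies $\dia{e}\psi\in t$, for all $\dia{e}\psi\in\Phi$;
  and
\item $\psi\in t$ implies $\dia{e^{-1}}\psi\in t'$, for all
  $\dia{e^{-1}}\psi\in\Phi$.
\end{itemize}
Thus $t\rightarrow_e t'$ is equivalent to $t'\rightarrow_{e^{-1}}t$.

\medskip\noindent\textbf{The algorithm.}
Let $\A$ have a solution. Let $(D(a))_{a\in\U}$ be the greatest family of sets
of types such that, for every $t\in D(a)$:
\begin{enumerate}[(1)]
\item $t$ agrees with $a$ on the unary input predicates;
\item for every edge $e(a,b)$ there is a $t'\in D(b)$ with
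  $t\rightarrow_e t'$;
\item for every $\dia{e}\psi\in t$ there are an edge $e(a,b)$ and a
  $t'\in D(b)$ with $t\rightarrow_e t'$ and $\psi\in t'$.
\end{enumerate}
Let $B$ contain the fact $R(a)$ if every type in $D(a)$ contains $R$. The
types realized by any solution satisfy (1)--(3). So every $D(a)$ is non-empty,
and $B$ is contained in every solution.

Introduce a unary predicate $Q_t$ for ``$t\notin D(a)$''. The contrapositives
of (1)--(3) are $\define$ clauses for these predicates, and each premise
quantifies at most once, along an edge. The clauses
$\bigwedge_{t:R\notin t}Q_t(a)\Rightarrow R(a)$ then define $B$. Instantiating
the clauses for elements and edges only gives a system of monotone Boolean
implications of linear size. After naming its subexpressions it is a Horn
formula, and it is solved in linear time \cite{horn}. It remains to show that
$B$ is a solution.

\medskip\noindent\textbf{An auxiliary structure.}
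Let $K=N^{d+1}$. For $0\leq\ell\leq d$, call $\tau\in D(a)^K$
\emph{$\ell$-rich} if every type of $D(a)$ occurs in it at least $N^\ell$
times. Every $\tau\in D(a)^K$ counts as $(-1)$-rich. The elements of the
structure $\mathcal{C}$ are the triples $(a,\tau,\ell)$ such that
$-1\leq\ell\leq d$ and $\tau\in D(a)^K$ is $\ell$-rich. They inherit the unary
input predicates of $a$. There is an $E$-edge from $(a,\tau,\ell)$ to
$(b,\tau',\ell')$ if
\[
E(a,b),\qquad |\ell-\ell'|\leq1,\qquad
\tau_k\rightarrow_E\tau'_k\ \text{ for all }k .
\]

Edges lift in the following sense. Suppose we are given $(a,\tau,\ell)$, an
edge $e(a,b)$, an index $k$, and $t'\in D(b)$ with $\tau_k\rightarrow_e t'$.
Then $(a,\tau,\ell)$ has an $e$-neighbor $(b,\tau',\max(\ell-1,-1))$ with
$\tau'_k=t'$. For $\ell\leq0$, choose the other coordinates of $\tau'$ by (2).
For $\ell\geq1$, each $t\in D(a)$ occupies at least $N^\ell$ coordinates of
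$\tau$, and it has between $1$ and $N$ successors under $\rightarrow_e$ in
$D(b)$. Distribute its coordinates among these successors, giving at least
$N^{\ell-1}$ to each, and giving coordinate $k$ to $t'$ when $t=\tau_k$. By
(2) for the converse edge, every type of $D(b)$ is a successor of some
$t\in D(a)$. Hence $\tau'$ is $(\ell-1)$-rich.

\medskip\noindent\textbf{Intersecting $K$ solutions.}
For each $k$, interpret each unknown $R$ on $\mathcal{C}$ by the condition
$R\in\tau_k$. By structural induction, $(a,\tau,\ell)$ then satisfies exactly
those formulae of $\Phi$ that belong to $\tau_k$. In the case $\dia{e}\psi$,
one direction follows from (3) and lifting, and the other from the definition
of $\rightarrow_e$. Every type contains $\theta$, so we have $K$ solutions on
$\mathcal{C}$. Their intersection $S$ is a solution as well.

We claim that for $0\leq j\leq\ell$, the element $(a,\tau,\ell)$ of
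$(\mathcal{C},S)$ and the element $a$ of $(\A,B)$ satisfy the same local
formulae of depth at most $j$. They satisfy the same unary predicates, because
$\tau$ lists every type of $D(a)$. For the induction step, every $e$-neighbor
of $(a,\tau,\ell)$ lies over an $e$-neighbor of $a$ and has third coordinate
at least $j-1$. Conversely, by (2) and lifting, every $e$-neighbor of $a$
arises in this way. This proves the claim.

Since $K=N^{d+1}$, there is an element $(a,\tau,d)$ over each $a$. It
satisfies $\theta$, and hence so does $a$ in $(\A,B)$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:local}]
On a finite structure all meets are finite. So $\varphi$ is Moore on finite
structures exactly when the two sentences
\[
\varphi(\top,\ldots,\top),\qquad
\varphi(\vec X)\wedge\varphi(\vec Y)\wedge\vec Z=\vec X\sqcap\vec Y
\Rightarrow\varphi(\vec Z)
\]
hold in all finite structures. Both can be written with two variables, since
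$\varphi$ is local and the unknowns are unary. Two-variable logic has the
finite model property and is decidable \cite{mortimer}. Hence the property is
decidable, and if it holds, the two sentences hold in all structures. Assume
this from now on.

We show that $\varphi$ is extensible. Let $\vec X$ be a solution on $\A$, and
put $\vec X^i=(X_1,\ldots,X_i,\top,\ldots,\top)$. We know that $\vec X^0$ is a
solution. Suppose that $\vec X^{i-1}$ is one. If $X_i=\top$, then
$\vec X^i=\vec X^{i-1}$. Otherwise consider the disjoint union of two copies
of $\A$. By locality its solutions are exactly the pairs of solutions on $\A$.
The pairs $(\vec X,\vec X^{i-1})$ and $(\vec X^{i-1},\vec X)$ agree below
layer $i$ and are incomparable in layer $i$. By \eqref{eq:meet} their meet is
$(\vec X^i,\vec X^i)$. So $\vec X^i$ is a solution.

Let $\varphi_i$ be as in Appendix~\ref{app:ext}, with the earlier layers as
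inputs. It is a local specification of $X_i$ whose solutions are closed under
binary intersections. The same holds for $\varphi_i\wedge Y\subseteq X_i$,
where $Y$ is a further input. Let $M$ be a non-empty set of solutions of
$\varphi_i$, and take $Y=\bigcap M$. By Lemma~\ref{lem:local} there is a least
solution containing $Y$. It is contained in every member of $M$, so it equals
$Y$. Conditions (1)--(3) of Appendix~\ref{app:ext} therefore hold on all
structures, and the argument there makes $\varphi$ equivalent to an LFP
formula. The converse implication is part of Proposition~\ref{prop:ext}.

Finally, by extensibility, the $i$th component of the best solution is the
least solution of $\varphi_i$ over the preceding components. Applying
Lemma~\ref{lem:local} to $\varphi_1,\ldots,\varphi_s$ in turn gives the
formula of depth at most two and the linear time bound.\qed
\end{proof}

\end{document}
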